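\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\L}{\mathbb L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title{A Short Proof of Local Asymptotic Normality for Shape and
Periodicity of a Signal in a Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
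Holbach showed that a continuously observed diffusion with a periodic signal
in its drift is locally asymptotically normal jointly in the shape and the
period of the signal, at the scales $n^{-1/2}$ and $n^{-3/2}$. We give a short
proof from basic It\^o calculus and the law of large numbers for a real-valued
Harris chain. It uses neither a functional limit theorem nor a Markov chain of
path segments. Of the seven original conditions on the signal, only
first-order differentiability at the true parameter remains.
\end{abstract}

{\small\noindent\textbf{Keywords:} local asymptotic normality, periodic signal,
time inhomogeneous diffusion}

\section{Introduction}

Suppose that a solution of
\begin{equation}\label{sde}
 d\xi_t=\big[S_\theta(t/T)+b(\xi_t)\big]dt+\sigma(\xi_t)\,dW_t,\qquad t\ge0,
\end{equation}
is observed on $[0,n]$. Here $W$ is a real Brownian motion, $b$ and $\sigma$
are known measurable functions, and $S_\theta$ is continuous and $1$-periodic.
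The shape $\theta\in\R^d$ and the period $T>0$ are unknown.

For white noise ($b\equiv0$, $\sigma\equiv1$), the rate $n^{-3/2}$ for the
period goes back to Ibragimov and Khasminskii \cite{IK} when the shape is known
and to Golubev \cite{Gol} when it is not. In the same Gaussian model, Serra
\cite[Proposition~5]{Serra} recently gave a joint likelihood expansion in
frequency and shape at signals with one square integrable derivative. For the
diffusion \eqref{sde}, H\"opfner and Kutoyants established local asymptotic
normality (LAN) in $\theta$ alone \cite{HK1} and in $T$ alone \cite{HK3}, using
their ergodic theory for path segments \cite{HK2}. Joint LAN in $(\theta,T)$ is
due to Holbach \cite[Theorem~2.3]{Hol1}, who extended it to multidimensional
degenerate systems in \cite{Hol2}. Both of his papers impose a H\"older
condition to control the interaction of the two parameters.

This note gives a simpler proof of the full theorem of \cite{Hol1}. It rests on
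two observations. First, changing the period by $O(n^{-3/2})$ moves the phase
by only $O(n^{-1/2})$ on the whole of $[0,n]$. Uniform continuity and the
density of continuous functions in $\L^2$ therefore suffice to linearize the
signal in both parameters at once. Second, the observed information has a
deterministic bound and needs to converge only in mean. Its convergence then
follows by conditioning on the process at the times $0,T,2T,\ldots$, and the
limit law of the score can be read off from a bounded exponential martingale.

\section{Assumptions, Result and Proof}

Let $\Theta\subset\R^d$ be open, let $\xi_0$ be deterministic, and fix the true
parameter $(\theta,T)\in\Theta\times(0,\infty)$. The setting and the hypotheses
on the diffusion are those of \cite{Hol1}.
\begin{itemize}
\item[(H1)] Equation \eqref{sde} is uniquely solvable in the strong sense for
 every value of the parameter.
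\item[(H2)] $K:=\sup_x\sigma^{-2}(x)<\infty$.
\end{itemize}
Let $\eta$ be the canonical process on $C([0,\infty))$ and $(\cF_t)$ its
right-continuous filtration. Denote the laws of the solutions by
$\P^{(\tilde\theta,\tilde T)}$, and write $\P$ and $\E$ for probability and
expectation at the true parameter. Under $\P$, the process $\eta$ is Markov and
its transition kernels satisfy $P_{s+T,t+T}=P_{s,t}$.
\begin{itemize}
\item[(H3)] Under $\P$, the grid chain $(\eta_{jT})_{j\in\N_0}$ is positive
 Harris recurrent. Its invariant law is denoted by $\mu$.
\end{itemize}
We use (H3) only through the law of large numbers for positive Harris chains
\cite[Theorem~17.1.7]{MT}: for every starting point and every bounded
measurable $q\colon\R\to\R$,
\begin{equation}\label{lln}
 \frac1m\sum_{j=0}^{m-1}q(\eta_{jT})\xrightarrow{m\to\infty}\mu[q]
 :=\int q\,d\mu\qquad\text{almost surely.}
\end{equation}

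From now on $W$ is the Brownian motion that drives $\eta$ under $\P$. For
deterministic $g\in\L^2(0,n)$ put
\[
 L_n(g):=\int_0^n\frac{g(s)}{\sigma(\eta_s)}\,dW_s
 -\frac12\int_0^n\frac{g(s)^2}{\sigma^2(\eta_s)}\,ds .
\]
Girsanov's theorem, which applies because of (H2), gives the log-likelihood
ratio (cf.\ \cite[Theorem~6.10]{HoBo})
\[
 \Lambda_n^{(\tilde\theta,\tilde T)/(\theta,T)}
 :=\log\frac{d\P^{(\tilde\theta,\tilde T)}|_{\cF_n}}{d\P|_{\cF_n}}
 =L_n\big(S_{\tilde\theta}(\cdot/\tilde T)-S_\theta(\cdot/T)\big).
\]

Write $\norm{\cdot}$ for the norm of $\L^2(0,1)$ and $\norm{\cdot}_n$ for that
of $\L^2(0,n)$, also for vector-valued functions. We require the signal to be
differentiable once in time and once in shape, at the true $\theta$ only.
\begin{itemize}
\item[(D1)] $S_\theta\in C^1([0,\infty))$.
\item[(D2)] There is a measurable $1$-periodic $G\colon[0,\infty)\to\R^d$ with
 $\norm G<\infty$ and
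 \[
  \norm{S_{\theta+a}-S_\theta-a^\top G}=o(\abs a),\qquad a\to0 .
 \]
\end{itemize}
Let $\nu(du):=\mu P_{0,uT}(\sigma^{-2})\,du$ on $(0,1)$, a measure with density
at most $K$, and define
\[
 \dot S(s):=\begin{pmatrix}G(s/T)\\[2pt]-sT^{-2}S_\theta'(s/T)\end{pmatrix},
 \qquad
 F:=\begin{pmatrix}
  \nu[GG^\top]&-\frac1{2T^2}\,\nu[S_\theta'G]\\[4pt]
  -\frac1{2T^2}\,\nu[S_\theta'G]^\top&\frac1{3T^4}\,\nu[(S_\theta')^2]
 \end{pmatrix}.
\]

\begin{remark}
The hypotheses (S1)--(S7) of \cite{Hol1} imply (D1) and (D2). Condition (S1)
demands $S_\theta\in C^2$, which gives (D1). Conditions (S2) and (S3) provide
the pointwise gradient $G:=\nabla_\theta S_\theta$ and make it locally square
integrable. It is $1$-periodic as a limit of $1$-periodic difference quotients.
Condition (S4) says that
$(\tilde\theta,\tilde T)\mapsto S_{\tilde\theta}(\cdot/\tilde T)$ is
differentiable in every $\L^2(0,t)$, with derivative $\dot S$ at $(\theta,T)$.
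Taking $\tilde T=t=T$ and substituting $s=uT$ gives (D2). With this $G$, our
score and Fisher information are those of \cite{Hol1}, so the following theorem
contains \cite[Theorem~2.3]{Hol1}. We do not need (S5) (continuity of the
derivative), (S6) (the H\"older condition) or (S7) (linear independence of
$G_1,\ldots,G_d,S_\theta'$).
\end{remark}

\begin{thm}[Local asymptotic normality]\label{LAN}
Assume (H1)--(H3), (D1) and (D2). Let
\[
 \delta_n:=\diag\big(n^{-1/2},\ldots,n^{-1/2},n^{-3/2}\big),\qquad
 \Delta_n:=\delta_n\int_0^n\frac{\dot S(s)}{\sigma(\eta_s)}\,dW_s .
\]
If $(h_n)$ is a bounded sequence in $\R^{d+1}$ and
$(\theta_n,T_n):=(\theta,T)+\delta_nh_n$, then
\begin{equation}\label{expansion}
 \Lambda_n^{(\theta_n,T_n)/(\theta,T)}
 =h_n^\top\Delta_n-\tfrac12h_n^\top Fh_n+o_{\P}(1),\qquad n\to\infty,
\end{equation}
where the remainder tends to zero even in $\L^1(\P)$. Moreover,
$\cL(\Delta_n\,|\,\P)\to\cN(0,F)$ weakly.
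\end{thm}

Throughout, $n$ is so large that $(\theta_n,T_n)\in\Theta\times(0,\infty)$ and
$n\ge\max(T,T_n)$. Covering $[0,n]$ by whole periods shows that every
measurable $1$-periodic $f$ satisfies
\begin{equation}\label{periods}
 \norm{f(\cdot/\tau)}_n^2\le(n+\tau)\norm f^2\le2n\norm f^2,
 \qquad 0<\tau\le n.
\end{equation}

The next lemma replaces the almost sure results \cite[Lemma~2.5]{Hol1} and
\cite[Lemma~2.2]{HK3}. The integration by parts at the end of its proof is
taken from the latter.

\begin{lem}\label{average}
Assume (H1)--(H3). If $f$ is measurable, $1$-periodic and integrable on
$(0,1)$, and $k\in\N_0$, then
\[
 \frac1{n^{k+1}}\int_0^ns^k\,\frac{f(s/T)}{\sigma^2(\eta_s)}\,ds
 \xrightarrow{n\to\infty}\frac{\nu[f]}{k+1}\qquad\text{in }\L^1(\P).
\]
\end{lem}

\begin{proof}
Let $A(t):=\int_0^t\big(f(s/T)\sigma^{-2}(\eta_s)-\nu[f]\big)ds$. On an
interval of length at most $T$, it varies by at most $C:=2KT\int_0^1\abs f$. By
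the Markov property and periodicity, the conditional expectation of
$A(jT+T)-A(jT)$ given $(\eta_s)_{s\le jT}$ is $q(\eta_{jT})$, where
\[
 q(x):=T\int_0^1f(u)\,(P_{0,uT}\,\sigma^{-2})(x)\,du-T\nu[f].
\]
Here $\abs q\le C$, and $\mu[q]=0$ by the definition of $\nu$. The martingale
differences $A(jT+T)-A(jT)-q(\eta_{jT})$ are orthogonal and bounded by $2C$.
Hence, by \eqref{lln} and bounded convergence,
\[
 \E\abs{A(mT)}\le2C\sqrt m+\E\Big|\sum_{j=0}^{m-1}q(\eta_{jT})\Big|=o(m).
\]
Thus $\E\abs{A(t)}=o(t)$, which is the claim for $k=0$. For $k\ge1$ it shows
that
\[
 \int_0^ns^k\,dA(s)=n^kA(n)-k\int_0^ns^{k-1}A(s)\,ds
\]
is $o(n^{k+1})$ in $\L^1(\P)$, which is again the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LAN}]
Write $h_n=(a_n,c_n)\in\R^d\times\R$ and $H:=\sup_n\abs{h_n}$. The change in
the signal and its linearization are
\[
 g_n(s):=S_{\theta_n}(s/T_n)-S_\theta(s/T),\qquad
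 \ell_n(s):=h_n^\top\delta_n\dot S(s).
\]

1.) \emph{Linearization.} We show that $\norm{g_n-\ell_n}_n\to0$. All $O$- and
$o$-terms in this step are uniform in $s\in[0,n]$. The two phases differ by
\[
 \frac s{T_n}-\frac sT=-\frac{c_n\,s}{n^{3/2}\,TT_n}=O(n^{-1/2}).
\]
Fix any continuous $1$-periodic $\phi\colon[0,\infty)\to\R^d$. Both $\phi$ and
$S_\theta'$ are bounded and uniformly continuous. Therefore
$\phi(s/T_n)=\phi(s/T)+o(1)$ and, by the mean value theorem,
\[
 S_\theta(s/T_n)-S_\theta(s/T)
 =-\frac{c_n\,s}{n^{3/2}\,T^2}\,S_\theta'(s/T)+o(n^{-1/2}).
\]
Define $e_n$ by $S_{\theta_n}=S_\theta+n^{-1/2}a_n^\top\phi+e_n$. Inserting
this into $g_n$ and using the last two relations, we get
\[
 g_n(s)-\ell_n(s)=e_n(s/T_n)+n^{-1/2}a_n^\top(\phi-G)(s/T)+o(n^{-1/2}).
\]
The function $e_n$ is $1$-periodic, and
$\sqrt n\,\norm{e_n}\le H\norm{G-\phi}+o(1)$ by (D2). Applying \eqref{periods}
to the first two terms gives
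\[
 \limsup_{n\to\infty}\norm{g_n-\ell_n}_n\le2\sqrt2\,H\norm{G-\phi}.
\]
The right side can be made arbitrarily small, since continuous $1$-periodic
functions are dense in $\L^2(0,1)$.

\medskip
2.) \emph{Expansion.} For $s\le n$ we have
$|\delta_n\dot S(s)|^2\le n^{-1}\big(\abs G^2+T^{-4}(S_\theta')^2\big)(s/T)$.
By \eqref{periods}, $\norm{\delta_n\dot S}_n$ is thus at most a constant $B$,
and $\norm{\ell_n}_n\le HB$. The It\^o isometry, the Cauchy--Schwarz inequality
and step 1.) give
\[
 \E\abs{L_n(g_n)-L_n(\ell_n)}
 \le\norm{g_n-\ell_n}_n\Big(\sqrt K+\tfrac K2\norm{g_n+\ell_n}_n\Big)\to0 .
\]
Now $L_n(g_n)$ is the left side of \eqref{expansion}, while
\[
 L_n(\ell_n)=h_n^\top\Delta_n-\tfrac12h_n^\top F_nh_n,\qquad
 F_n:=\int_0^n\frac{\delta_n\dot S(s)\,\dot S(s)^\top\delta_n}{\sigma^2(\eta_s)}\,ds .
\]
The entries of $F_n$ are the averages in Lemma \ref{average}, with $(k,f)$
equal to $(0,G_iG_j)$, $(1,-T^{-2}S_\theta'G_i)$ or $(2,T^{-4}(S_\theta')^2)$.
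Hence $F_n\to F$ in $\L^1(\P)$, and \eqref{expansion} follows.

\medskip
3.) \emph{Limit law.} Fix $z\in\R^{d+1}$. The martingale
$M_t:=\int_0^tz^\top\delta_n\dot S(s)\,\sigma^{-1}(\eta_s)\,dW_s$, $t\le n$,
has $M_n=z^\top\Delta_n$ and $\langle M\rangle_n=z^\top F_nz\le KB^2\abs z^2$.
By It\^o's formula, $\exp(iM+\frac12\langle M\rangle)$ is a local martingale.
It is bounded, so $\E\exp(iz^\top\Delta_n+\frac12z^\top F_nz)=1$. Consequently,
by $F_n\to F$ and bounded convergence,
\[
 \abs{e^{z^\top Fz/2}\,\E e^{iz^\top\Delta_n}-1}
 \le\E\abs{e^{z^\top Fz/2}-e^{z^\top F_nz/2}}\to0 .
\]
So the characteristic function of $\Delta_n$ converges to that of $\cN(0,F)$.
\end{proof}

\begin{remark}
The overall plan, to linearize the signal and then average the bracket, is that
of \cite{HK3} and \cite{Hol1}. Each part of it has become simpler.

1.) In \cite{Hol1} the linearization error is split into a shape term, a mixed
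term and a period term. These are estimated separately by (S5), by (S6) and by
a second-order Taylor expansion. Step 1.) needs one estimate and no modulus of
continuity. It is modelled on the textbook proof that translation is continuous
in $\L^2$.

2.) The averaging lemma of \cite{Hol1} is imported from \cite{HK3}. It depends
on the Harris recurrence of the $C([0,T])$-valued chain of path segments,
proved in \cite{HK2}. Lemma \ref{average} avoids that chain by the standard
device of subtracting conditional means. It also allows unbounded $f$, which is
needed because $G_iG_j$ is only known to be integrable.

3.) In \cite{Hol1} the limit law of the score comes from a functional limit
theorem in Skorohod space followed by a martingale representation theorem, for
which (S7) is invoked. Step 3.) is the classical method of stochastic
exponentials (cf.\ \cite[Chapter~VIII]{JS}), which needs no localization here.

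The proof in \cite{Hol1} also yields almost sure convergence of $F_n$ and weak
convergence of the score as a process. These by-products are not part of the
theorem, and we have not reproved them.
\end{remark}

\begin{example}
Dropping (S7) admits the sinusoid with unknown amplitude, phase and period,
\[
 S_\theta(u)=\theta_1\sin(2\pi u+\theta_2),\qquad\theta_1>0 .
\]
Conditions (D1) and (D2) clearly hold, whereas (S7) fails because
$S_\theta'=2\pi G_2$. Take $\sigma\equiv1$ and $b(x)=-\beta x$ with $\beta>0$.
Then (H1)--(H3) hold (see \cite[Example~2.3]{HK2}), $\nu$ is Lebesgue measure,
and Theorem \ref{LAN} gives LAN with
\[
 F=\begin{pmatrix}
  \frac12&0&0\\[3pt]
  0&\frac{\theta_1^2}2&-\frac{\pi\theta_1^2}{2T^2}\\[3pt]
  0&-\frac{\pi\theta_1^2}{2T^2}&\frac{2\pi^2\theta_1^2}{3T^4}
 \end{pmatrix},\qquad
 \det F=\frac{\pi^2\theta_1^4}{24\,T^4}>0 .
\]
The efficient information for $T$ is $F_{33}-F_{23}^2/F_{22}=F_{33}/4$. This
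loss of a factor $4$ through an unknown phase is well known in white noise, see
\cite[Section~1]{Serra}.
\end{example}

\begin{thebibliography}{99}

\bibitem{Gol} G.~K. Golubev, Estimating the period of a signal of unknown shape
corrupted by white noise. \emph{Probl. Inf. Transm.} 24 (1988).

\bibitem{Hol1} S. Holbach, Local asymptotic normality for shape and periodicity
in the drift of a time inhomogeneous diffusion. \emph{Stat. Inference Stoch.
Process.} 21 (2018). arXiv:1610.04093.

\bibitem{Hol2} S. Holbach, Local asymptotic normality for shape and periodicity
of a signal in the drift of a degenerate diffusion with internal variables.
\emph{Electron. J. Stat.} 13 (2019). arXiv:1903.03440.

\bibitem{HoBo} R. H\"opfner, \emph{Asymptotic Statistics. With a View to
Stochastic Processes.} De Gruyter, 2014.

\bibitem{HK1} R. H\"opfner and Yu.~A. Kutoyants, On LAN for parametrized
continuous periodic signals in a time inhomogeneous diffusion. \emph{Statist.
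Decisions} 27 (2009). arXiv:1003.3546.

\bibitem{HK2} R. H\"opfner and Yu.~A. Kutoyants, Estimating discontinuous
periodic signals in a time inhomogeneous diffusion. \emph{Stat. Inference
Stoch. Process.} 13 (2010). arXiv:0903.5061.

\bibitem{HK3} R. H\"opfner and Yu.~A. Kutoyants, Estimating a periodicity
parameter in the drift of a time inhomogeneous diffusion. \emph{Math. Methods
Statist.} 20 (2011). arXiv:1010.5105.

\bibitem{IK} I.~A. Ibragimov and R.~Z. Khasminskii, \emph{Statistical
Estimation. Asymptotic Theory.} Springer, 1981.

\bibitem{JS} J. Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic
Processes.} Springer, 1987.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic
Stability.} Springer, 1993.

\bibitem{Serra} P. Serra, A semi-parametric Bernstein--von Mises theorem at
rate $n^{-3/2}$ for frequency estimation. Preprint, 2026. arXiv:2611.00821.

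\end{thebibliography}
\end{document}
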